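# Earning the Optimal Average Benefit with Every Drone: Shortfall Exponents and Complexity under a Periodic Schedule of Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kats and Levner showed how to find the largest average benefit per drone, $P^*$, that a fleet can obtain from $n$ periodic tasks. We ask how closely every individual drone can follow this average. Benefits are positive rationals, setup times are shorter than the period, and the fleet has an optimal size $K$. We prove that the least possible shortfall of the worst-off drone over $t$ periods is either bounded or of order $t^{1/\delta}$ for an integer $1\le\delta\le K$. For every $K\ge2$, all these cases occur, even with zero setup times. If the setup times satisfy the triangle inequality, or if $K$ exceeds the minimum fleet size, one can decide in $O(n^3)$ time whether every drone can earn $P^*$ in the limit. In contrast, deciding whether the shortfall can be kept bounded is PSPACE-complete, and the schedules that share the benefit exactly may all have period $2^{\Omega(n)}$.

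**Keywords:** periodic scheduling; fleet of drones; average benefit; fairness; chain cover; PSPACE-completeness

## 1. Introduction

The benefit of a drone depends on the tasks it performs and on the order in which it performs them. For a periodic timetable, Kats and Levner [1] maximize the total benefit per period divided by the number of drones. Their solution is a collection of cyclic routes. Its value $P^*$ is an average over these routes, and a drone on a poor route falls further behind this average in every period.

This matters when the drones have different owners, or when environmental credits are attached to individual vehicles. The remedy is to let drones exchange routes. However, an exchange may require an inferior connection, and then it reduces the total that is being shared. We therefore ask how far the worst-off drone must fall behind $tP^*$ during $t$ periods.

Under the assumptions of Section 3, our contribution is threefold.

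- **Orders of growth.** With $K\ge2$ drones, the possible orders of the shortfall are exactly $1,\ t^{1/K},\ t^{1/(K-1)},\dots,t^{1/2},\ t$ (Theorems 1 and 3).
- **Sharing in the limit.** Linear shortfall never occurs when $K$ exceeds the minimum fleet size. At the minimum size it can be recognized in $O(n^3)$ time, provided that the triangle inequality holds (Theorem 2).
- **Exact sharing.** Recognizing bounded shortfall is PSPACE-complete, and exact sharing may need an exponential period. Both statements hold with zero setup times (Theorem 4).

The main new tool is a gadget of seven tasks. For the fleet as a whole, ties between optimal assignments are irrelevant. The gadget shows that for individual drones these ties can carry out arbitrary finite-state bookkeeping.

Section 2 discusses related results, and Section 3 states the problem. Section 4 reduces it to walks in a finite graph. Section 5 gives the $O(n^3)$ test. Section 6 constructs the gadget, which is applied in Sections 7 and 8. Section 9 contains concluding remarks.

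## 2. Previous work

Karzanov and Livshits [2] and Orlin [3] reduced the minimum fleet problem for a periodic timetable to an assignment or flow problem. Kats and Levner [1] added connection benefits and gave an $O(n^3)$ algorithm for the resulting ratio problem. They observed that the optimal fleet can be larger than the minimum one.

The closest results on fairness concern periodic tasks without setup times or connection benefits. Gachet and Meunier [4] ask that all workers perform each task equally often. They decide in polynomial time whether this is possible, and show that a period equal to the number of workers then suffices. For a version with restricted weekly schedules they give a factorial bound on the period. Van Lieshout and van Rossum [5] characterize when a minimum workforce can follow one common cyclic roster, and prove that one extra worker is always enough. Theorem 2 is a counterpart of these results for benefits and setup times. Theorems 3 and 4 show that the picture changes once the optimal benefit has to be preserved.

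Lim, Neoh and Teh [6] study maximin fairness in repeated matching, where consecutive rounds are independent. There, an additive error independent of the horizon is always attainable.

Our upper bound on the exponent uses the decomposition of vector-weighted graphs due to Karp, Miller and Winograd [7]; see also Kosaraju and Sullivan [8]. Its depth is known to govern the length of walks confined to a box (Darte and Vivien [9]). The same method gives the polynomial growth rates of vector addition systems (Brázdil et al. [10], Zuleger [11]). Proposition 2 is a version of this known result, proved here in the form that we need. The nested counter of Section 7 is also a familiar device in that literature. What is new is that optimal drone assignments realize the entire hierarchy, and do so with the least possible number of drones.

## 3. Description of the problem

We use the model of [1]. Task $i\in\{1,\dots,n\}$ starts at the times $a_i+sp$, $s\in\mathbb Z$, where $0\le a_i<p$. Its duration is $d_i\in(0,p)$. A drone that performs $j$ immediately after $i$ needs a setup time $r_{ij}\in[0,p)$ and earns $e_{ij}>0$. All data are rational. Put

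$$k_{ij}=\lceil (a_i+d_i+r_{ij}-a_j)/p\rceil\in\{0,1,2,3\}.$$

The graph $G_\infty$ has a node $(i,s)$ for the iteration of task $i$ in period $s$. It has an arc $(i,s)\to(j,s')$ whenever the *span* $s'-s$ is at least $k_{ij}$. The arc is *direct* if its span equals $k_{ij}$.

The *triangle inequality* means that $k_{il}\le k_{ij}+k_{jl}$ for all $i,j,l$. It holds whenever $r_{il}\le r_{ij}+d_j+r_{jl}$, and in particular for zero setup times.

An *assignment* $A$ is a permutation of the tasks, regarded as a set of pairs. For a set $C$ of pairs, let $K(C)=\sum_C k_{ij}$ and $E(C)=\sum_C e_{ij}$. The direct arcs over a cycle $C$ of $A$ form $K(C)$ two-way infinite paths, called *routes*. Each has the *rate* $E(C)/K(C)$ per period. Thus $A$ uses $K(A)$ drones [1–3]. Put

$$P^*=\max_A E(A)/K(A),\qquad K_{\min}=\min_A K(A).$$

Throughout, $A^*$ is an assignment attaining $P^*$, and $K=K(A^*)$.

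A *plan* is a partition of the nodes with $s\ge0$ into $K$ paths, one for each drone. It need not be periodic, and paths may be finite or empty. The benefit of an arc is credited in the period of its head. The *balance* $x_\mu(t)$ of drone $\mu$ is its benefit in periods $0,\dots,t-1$, minus $tP^*$.

**Problem A.** Determine the order of growth of the *shortfall*

$$R(t)=\min_{\text{plans}}\ \max_{\mu}\ \max_{0\le s\le t}\ \bigl(-x_\mu(s)\bigr).$$

The shortfall of a particular plan is defined by omitting the minimum. A plan is *exactly fair* if it is eventually periodic and every drone earns $P^*$ per period on average.

**Remark 1.** Constants in $O(\cdot)$ estimates of balances and horizons may depend on the instance. Constants in running times and instance sizes are absolute.

Call an arc *lossless* if it is direct and its pair of tasks belongs to some optimal assignment. A period of a plan is *clean* if each of its nodes is entered and left by lossless arcs.

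**Proposition 1.** Suppose that a plan has shortfall at most $B\ge1$ up to period $t$. Then $|x_\mu(s)|=O(B)$ for all $\mu$ and all $s\le t$, and all but $O(B)$ of the first $t$ periods are clean.

**Proof.** The minimum of $P^*K(A)-E(A)$ is zero. Take a strictly complementary dual solution of this assignment problem. It consists of numbers $\alpha_i,\beta_j$ such that $\sum_i(\alpha_i+\beta_i)=0$ and

$$w_{ij}=P^*k_{ij}-e_{ij}-\alpha_i-\beta_j\ge0,$$

with equality exactly for the pairs that belong to optimal assignments. The benefit of an arc equals

$$P^*(s'-s)-\alpha_i-\beta_j-\bigl[w_{ij}+P^*(s'-s-k_{ij})\bigr].\tag{1}$$

The bracket vanishes on lossless arcs and is at least a positive constant on all other arcs.

Sum (1) over the arcs of the plan whose heads lie in the first $t$ periods. The spans on one path add up to at most $t$. All but at most $K$ nodes of these periods occur as heads, and all but at most $K$ occur as tails. Hence

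$$\sum_\mu x_\mu(t)\le O(1)-\text{(sum of the brackets)}.$$

The same holds for each $s\le t$. All balances are at least $-B$, so they are all $O(B)$, and only $O(B)$ of these arcs are not lossless. A period that is not clean contains an end of such an arc, or one of the at most $2K$ first and last nodes of the paths within the horizon. ∎

## 4. Reduction to a problem on a finite graph

Allot the task iterations one at a time, in order of starting time. A *state* records which task comes next. For each drone, it also records either that the drone is unused, or its last task and the number of periods since then, capped at 3. There are at most $n(4n+1)^K$ states.

A transition gives the next task $j$ to a drone $\mu$ that can perform it. Its weight is the vector

$$e_{ij}\mathbf 1_\mu-(P^*/n)\mathbf 1,$$

where $i$ is the last task of $\mu$ and $\mathbf 1_\mu$ is a unit vector. The first term is omitted for an unused drone.

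Let $H$ be the graph of the states that lie on infinite walks from the initial state. These walks are exactly the plans, and the first $nt$ transitions have total weight $x(t)$. After scaling, we may assume that the weights are integral. The *width* of a walk is the largest maximum norm of the weight of an initial part. By Proposition 1, Problem A is equivalent to the following, up to constant factors and additive constants.

**Problem B.** Find the least width of a walk with $nt$ arcs from the initial state of $H$.

Let $F$ be a strongly connected weighted graph with at least one arc. Let $Z(F)$ consist of the arcs used by some nonnegative circulation of total weight zero. Every arc of $Z(F)$ lies in one of its strong components $F_i$. Define the *depth* by

$$\delta(F)=\infty\ \text{ if }Z(F)=F,\qquad \delta(F)=1+\max_i\delta(F_i)\ \text{ otherwise},$$

where an empty maximum is zero. Let $\delta$ be the largest depth of a strong component of $H$ that contains an arc.

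**Proposition 2** (cf. [7–11]).

(a) If $\delta=\infty$, then $H$ has a nonempty closed walk of weight zero.

(b) If $\delta<\infty$, then every walk of width at most $B\ge1$ has $O(B^\delta)$ arcs.

(c) If $\delta<\infty$, then there is an infinite walk whose first $t$ arcs have width $O(t^{1/\delta})$.

**Proof.** A walk passes through boundedly many strong components, so it suffices to treat a strongly connected $F$. Write $w(\cdot)$ for weight. Fix a nonnegative integral circulation $f$ with weight zero and support $Z(F)$.

(a) The recursion reaches a graph that coincides with its own set $Z$. An Euler tour of the corresponding circulation has weight zero.

(b) By Farkas' lemma, there are a vector $y$ and potentials $\varphi$ such that

$$y\cdot w(a)+\varphi(\text{head of }a)-\varphi(\text{tail of }a)$$

is nonnegative for every arc $a$ and is at least 1 outside $Z(F)$. Summing along the walk shows that it uses $O(B)$ arcs outside $Z(F)$. Between these arcs it stays in a single $F_i$ and has width at most $2B$. Induction on the depth gives the bound.

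(c) Fix a nonempty closed walk $C$ through all vertices. We construct, for each integer $B\ge1$, a closed walk $W_B$ with the same starting vertex, with weight $w(C)$, width $O(B)$, and at least $B^{\delta-1}$ arcs.

For $\delta=1$, take $W_B=C$. Otherwise, let $F_1$ have depth $\delta-1$. Repeating $B$ times the walk supplied by induction gives a closed walk $W$ in $F_1$ with width $O(B)$ and at least $B^{\delta-1}$ arcs.

The weights of integral circulations on $F_1$, with arbitrary signs allowed, form a lattice. Expressing $w(W)$ in a fixed basis of this lattice gives an integral circulation $g$ on $F_1$ with $w(g)=w(W)$ and entries $O(B)$. For a large integer constant $c$, the circulation $cBf-g$ is positive on $Z(F)$. It therefore consists of one Euler tour in each $F_i$. These tours have $O(B)$ arcs and total weight $-w(W)$. Splicing them and $W$ into $C$ gives $W_B$.

Now follow $W_1W_2W_3\cdots$. During $W_m$ the width is $O(m)$, and at least $(m-1)^\delta/\delta$ arcs have already been traversed. ∎

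**Theorem 1.** If $\delta=\infty$, then $R(t)$ is bounded and an exactly fair plan exists. Otherwise $1\le\delta\le K$ and $R(t)=\Theta(t^{1/\delta})$, and a single plan attains this order for all $t$. For fixed $K$, the value $\delta$ can be computed in polynomial time.

**Proof.** The growth statements follow from Propositions 1 and 2. In case (a), reaching the closed walk and repeating it gives an exactly fair plan.

Suppose that $\delta<\infty$. By (b), no nonempty closed walk has weight zero. Hence the pairs (state, accumulated weight) along the walk in (c) are all distinct. During $t$ steps only $O(t^{K/\delta})$ such pairs are available, so $\delta\le K$.

For fixed $K$, the graph $H$ has polynomial size, and each set $Z(F)$ is found by linear programming. ∎

An exactly fair plan has bounded shortfall, so such a plan exists if and only if $\delta=\infty$. We call $\delta$ the *shortfall index* of the instance and its fleet size. Every drone can earn $P^*$ in the limit if and only if $\delta\ge2$.

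## 5. A fast test for linear shortfall

Let $D$ be the digraph on the tasks whose arcs are the pairs belonging to some assignment with $K_{\min}$ drones. Every arc of $D$ lies on a cycle, so its connected components are strongly connected. If $K=K_{\min}$, then $A^*\subseteq D$. In that case, let $A^*_N$ denote the part of $A^*$ in a union $N$ of components.

**Theorem 2.**

(i) If $K>K_{\min}$, then $\delta\ge2$.

(ii) If $K=K_{\min}$ and the triangle inequality holds, then $\delta\ge2$ if and only if $E(A^*_N)=P^*K(A^*_N)$ for every component $N$ of $D$.

(iii) In every instance, $K+1$ drones can each earn at least $\frac{K}{K+1}P^*t-O(\sqrt t)$ in the first $t$ periods, simultaneously for all $t$.

### 5.1 Exchanges of routes

Let $Q_1,\dots,Q_K$ be the routes of $A^*$, and let $T$ be a positive integer such that a shift by $T$ periods preserves each route. A *modification* is a partition of $G_\infty$ into $K$ two-way infinite paths that differs from the routes in finitely many arcs. It induces a permutation $\sigma$: the path that begins along $Q_\mu$ ends along $Q_{\sigma(\mu)}$.

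Modifications can be shifted by multiples of $T$ and performed one after another. Hence these permutations form a group $\Gamma$.

**Proposition 3.** There is a plan in which drone $\mu$ earns $t\rho_\mu\pm O(\sqrt t)$ in the first $t$ periods, where $\rho_\mu$ is the mean rate of the routes in the $\Gamma$-orbit of $Q_\mu$.

**Proof.** In round $m=1,2,\dots$, go through all $\sigma\in\Gamma$. For each $\sigma$, use a modification to put every drone $\mu$ on $Q_{\sigma(\mu)}$, and keep it there for $mT$ periods. The modifications take $O(1)$ periods per round.

Outside the modifications, each drone spends equal time on all routes of its orbit. Its deviation from the mean rate is therefore $O(1)$ over a whole round and $O(m)$ within round $m$. The first $m$ rounds last $\Theta(m^2)$ periods. ∎

### 5.2 Proof of Theorem 2

**Part (i).** Compare $A^*$ with an assignment $A'$ that uses fewer drones. Their symmetric difference contains an alternating cycle, with pairs $(i_r,j_r)\in A^*$ and $(i_{r+1},j_r)\in A'$, such that

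$$\sum_r\bigl(k_{i_rj_r}-k_{i_{r+1}j_r}\bigr)\ge1.\tag{2}$$

Follow this cycle repeatedly in $G_\infty$. We obtain nodes $u_1,v_1,u_2,v_2,\dots$, where $u_rv_r$ is an arc of a route and $u_{r+1}v_r$ is a direct arc over $A'$. By (2), every turn advances at least one period. Thus the $u_r$ are distinct, the $v_r$ are distinct, and their periods tend to infinity.

Choose $m$ so that $v_m$ is at least eight periods after $u_1$. Delete the arcs $u_rv_r$ for $r\le m$. Add the arcs $u_{r+1}v_r$ for $r<m$, together with $u_1v_m$. The result is a modification in which one drone waits on the long arc $u_1v_m$, while all other arcs have span at most 3.

Every other path has an arc $yz$ with $z$ three to five periods after $u_1$. Replacing $u_1v_m$ and $yz$ by $u_1z$ and $yv_m$ gives another modification. The two induced permutations differ by a transposition. Hence $\Gamma$ contains all transpositions involving one fixed route, and is the full symmetric group. The mean rate of all routes is $P^*$, so Proposition 3 gives $R(t)=O(\sqrt t)$.

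**Part (iii).** Add an empty route of rate zero. After three periods, the drone on it can take over any other route, and the relieved drone becomes idle. Thus every permutation of the $K+1$ routes can be made in bounded time. The proof of Proposition 3 applies.

**Part (ii), necessity.** Take a strictly complementary dual solution $\alpha',\beta'$ for minimizing $K(A)$. Then $\sum_i(\alpha'_i+\beta'_i)=K$. The quantity $s'-s-\alpha'_i-\beta'_j$ is nonnegative on all arcs, and vanishes exactly on the direct arcs over $D$.

Summing it as in Proposition 1 gives at most $Kt-Kt+O(1)$. So any plan has only finitely many other arcs. From some period on, each component $N$ is therefore served by a fixed group of drones that serve nothing else.

Summing (1) over this group bounds its total balance by

$$-t\sum_{i\in N}(\alpha_i+\beta_i)+O(1)=-t\bigl(P^*K(A^*_N)-E(A^*_N)\bigr)+O(1).$$

The numbers $P^*K(A^*_N)-E(A^*_N)$ add up to zero. If they do not all vanish, one of them is positive. Every plan then has linear shortfall, and Theorem 1 gives $\delta=1$.

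**Part (ii), sufficiency.** We first claim that *if a direct arc $yz$ over $D$ leads from a route $Q$ to a different route $Q'$, then $Q$ and $Q'$ lie in the same orbit.*

Choose a minimum-fleet assignment $A'$ containing the pair under $yz$. Both $A'$ and $A^*$ minimize $K(A)$, so the sum in (2) is zero on every alternating cycle. The cycle through this pair therefore lifts to a finite alternating cycle through $yz$. Switching along it gives a modification that contains $yz$.

Cut a finite piece from each route, long enough that all nodes touched by the switch are interior. Let $X$ be the union of the pieces, and call their first and last nodes *sources* and *sinks*. Order $X$ by the arcs of $G_\infty$, omitting the arcs that enter sources or leave sinks. By the triangle inequality, this is a partial order. The sources form an antichain and so do the sinks. Thus the largest antichain has size $K$, and every partition of $X$ into $K$ chains extends to a modification.

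Let $Y$ be the chain that follows $Q$ from its source to $y$, steps to $z$, and follows $Q'$ to its sink. Any two consecutive nodes of $Y$ are consecutive in some partition of $X$ into $K$ chains.

Suppose that $Y$ misses an antichain $I$ of size $K$. Each node outside $I$ is either below some node of $I$ or above some node of $I$, but not both. The source of $Y$ is below and its sink is above. Hence $Y$ has consecutive nodes $u<v$ with $u$ below and $v$ above. A chain in which $u$ and $v$ are consecutive cannot meet $I$. But every chain of a partition into $K$ chains meets $I$, a contradiction.

Thus $X\setminus Y$ has no antichain of size $K$. By Dilworth's theorem [12], it splits into $K-1$ chains. Together with $Y$, they give a modification taking $Q$ to $Q'$. This proves the claim.

Now fix an orbit $O$, and let $N$ be the set of tasks visited by its routes. By the claim, $N$ is a union of components of $D$. A shift by one period preserves rates and permutes the orbits. The routes over $N$ are therefore a disjoint union of shifts of $O$, all with the same mean rate. This rate equals $E(A^*_N)/K(A^*_N)=P^*$. Proposition 3 gives $R(t)=O(\sqrt t)$. ∎

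### 5.3 Algorithm A1 and its complexity

The input is an instance with an optimal assignment $A^*$, found by the algorithm of [1].

*Step 1.* Solve the assignment problem with costs $k_{ij}$. If $K>K_{\min}$, report $\delta\ge2$ and stop.

*Step 2.* Form $D$ from $A^*$ and the pairs of zero reduced cost that lie on $A^*$-alternating cycles of such pairs.

*Step 3.* If $A^*$ has ratio $P^*$ on every component of $D$, report $\delta\ge2$. Otherwise report $\delta=1$.

Step 1 takes $O(n^3)$ time. Steps 2 and 3 are strong-component computations and take $O(n^2)$ time. The answer is correct whenever $K>K_{\min}$ or the triangle inequality holds.

**Corollary.** Suppose that the optimal assignment is unique. If all its cycles have ratio $P^*$, then $\delta=\infty$; otherwise $\delta\le2$. If, in addition, $K>K_{\min}$ or the triangle inequality holds, then $\delta$ is determined in $O(n^3)$ time.

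**Proof.** In the first case the routes form an exactly fair plan. In the second case, consider a plan with shortfall at most $B\ge1$ up to period $t$. During a stretch of clean periods it follows the routes, so some balance drifts linearly. By Proposition 1, each such stretch has length $O(B)$, and only $O(B)$ periods are not clean. Hence $t=O(B^2)$. Algorithm A1 distinguishes the two remaining values. ∎

**The illustrative example.** The three flights considered in [1] have

$$(k_{ij})=\begin{pmatrix}1&1&1\\1&2&2\\1&1&1\end{pmatrix},\qquad (e_{ij})=\begin{pmatrix}300&900&600\\600&600&1200\\900&300&300\end{pmatrix}.$$

The optimum is the single cycle $(1\,2\,3)$, so $\delta=\infty$.

Now raise $e_{33}$ to 1200. The unique optimum becomes $(1\,2)(3)$, with $P^*=900$ and $K=K_{\min}=3$. Its routes have rates 750, 750 and 1200. The assignment $(1\,3\,2)$ also uses three drones, so $D$ is connected. The triangle inequality holds because all $k_{ij}$ are 1 or 2. Therefore $R(t)=\Theta(\sqrt t)$: every drone can approach 900 per period, but no eventually periodic plan gives this to all three.

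## 6. Reduction from transfer systems

By the Corollary, finite indices above 2 require ties between optimal assignments. This section shows what such ties can do.

A *transfer system* has players of two kinds: at least two *selectors* and at least one *host*. Each selector is declared even or odd and has a finite nonempty set of *options*. Time is divided into phases. A selector picks an option at the start of every phase of its own parity and holds it for two phases.

A *rule* specifies a parity, options $o,o'$ of two distinct selectors $S,S'$, a host $h$, and an integer $\lambda$. It has the following effect:

> In each phase of that parity in which $S$ holds $o$ and $S'$ holds $o'$, the selector $S$ pays $\lambda$ to $h$.

By adding rules with $\lambda=0$, we may assume that every option occurs in a rule. A *run* specifies the options held over an interval of phases. Its *width* is the largest absolute net gain of a player over an initial part.

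**Proposition 4.** From a system with $K$ players and $m$ rules, one can construct in polynomial time an instance with $n=K+7m$ tasks, zero setup times and positive integer benefits. Every optimal assignment uses $K$ drones, and $K_{\min}=1$. Each period represents two phases, and the following hold.

(a) Every run can be flown, with one drone for each player. The changes in the balances equal the players' gains up to $O(1)$.

(b) In a stretch of clean periods, apart from its first and last period, every plan flies a run in this way, under some bijection between drones and players.

**Proof.**

*Tasks.* Give each player one task, called its *anchor*, and give each rule a *block* of seven consecutive tasks. Number the tasks in the following order:

1. the anchors of the hosts and of the even selectors;
2. the blocks of the even rules;
3. the anchors of the odd selectors;
4. the blocks of the odd rules.

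Put $p=n$, $a_j=j-1$, $d_j=1/2$ and $r_{ij}=0$. Then $k_{ij}=0$ for $i<j$, and $k_{ij}=1$ otherwise. The cycle $(1\,2\,\cdots\,n)$ shows that $K_{\min}=1$.

Give each task $j$ a *value* $\gamma_j$. Anchors have value zero. The values in a block are shown in Table 1.

**Table 1.** The block of a rule with amount $\lambda$.

| Task | $z_1$ | $z_2$ | $z_3$ | $z_4$ | $z_5$ | $z_6$ | $z_7$ |
|---|---|---|---|---|---|---|---|
| Value | 0 | $-\lambda$ | $\lambda$ | 0 | $\lambda$ | $-\lambda$ | 0 |

The block contains three *segments*. The segment $(z_2,z_3,z_4)$ belongs to option $o$ of $S$. The one-task segments $(z_3)$ and $(z_6)$ belong to option $o'$ of $S'$.

*Regular pairs.* These are of three kinds.

- **Lanes.** The lane of a host is the cyclic sequence, in time order, of its anchor and all tasks in the blocks of its rules. Consecutive tasks of a lane form a regular pair.
- **Bypasses.** In each block, $(z_1,z_5)$, $(z_2,z_4)$ and $(z_5,z_7)$ are regular.
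- **Links.** For each option, list its segments in the order in which they occur during one period after the selector's anchor. Link the anchor to the first task of the first segment. Link the last task of each segment to the first task of the next one. Link the last task of the last segment to the anchor.

*Benefits.* Let $\ell_{ij}=j-i+nk_{ij}$, the time between the two starts on a direct arc, and let $M=2+\max_j|\gamma_j|$. Put

$$e_{ij}=M\ell_{ij}+\gamma_j-\begin{cases}0&\text{if }(i,j)\text{ is regular},\\1&\text{otherwise}.\end{cases}$$

These are positive integers. The values add up to zero, so every assignment satisfies

$$E(A)=Mn\,K(A)-\#\{\text{irregular pairs in }A\}.\tag{3}$$

*Covers by regular arcs.* Consider periods in which every node is entered and left by a direct arc over a regular pair. Take a segment with first task $f$, last task $l$, and lane neighbours $f^-$ and $l^+$. By inspection:

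- the only regular successors of $f^-$ are $f$ and $l^+$;
- the only regular predecessors of $l^+$ are $l$ and $f^-$;
- apart from its lane pair, $f$ is entered by exactly one regular pair, a link;
- apart from its lane pair, $l$ is left by exactly one regular pair, a link.

Consequently, the following five statements are equivalent: the link into $f$ is used; $(f^-,f)$ is unused; $(f^-,l^+)$ is used; $(l,l^+)$ is unused; the link out of $l$ is used.

Thus, between two successive iterations of a selector's anchor, the links of each option are either all used or all unused. The anchor has one successor, so exactly one option is used. These choices form a run. Conversely, every run determines such a cover: use the links and bypasses of the chosen options, and the lane pairs that they do not displace.

The cover has one path for each player, passing through that player's anchor in every period. In a block, the tasks are distributed as follows:

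- $h$ performs $z_1$, $z_5$ and $z_7$;
- $S$ performs $z_2$ and $z_4$ if it holds $o$, and otherwise $h$ performs them;
- if $S'$ holds $o'$, it performs $z_3$ and $z_6$;
- otherwise $z_3$ goes to the performer of $z_2$, and $z_6$ goes to $h$.

Let $\xi,\xi'\in\{0,1\}$ indicate whether $o,o'$ are held. The values collected in the block are

$$S':\ \lambda\xi'-\lambda\xi'=0,\qquad S:\ -\lambda\xi+\lambda\xi(1-\xi')=-\lambda\xi\xi',\qquad h:\ \lambda\xi\xi'.$$

This is exactly the effect of the rule.

*Optimality.* A constant run gives an assignment consisting of regular pairs. By (3), $P^*=Mn$, and the optimal assignments are precisely those consisting of regular pairs. The analysis above shows that each has $K$ routes. In particular, lossless arcs are direct arcs over regular pairs, so the analysis applies to clean periods.

Along such arcs a drone earns $M$ per unit of time, which is $P^*$ per period, plus the values of its tasks. This proves (a) and (b). ∎

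**Proposition 5.** Suppose that the longest run of width at most $B$ has $\Theta(B^\kappa)$ phases, where $\kappa\ge1$ is an integer. Then the instance of Proposition 4 has $\delta=\kappa+1$.

**Proof.** Let a plan have shortfall at most $B\ge1$ up to period $t$. By Proposition 1, only $O(B)$ periods are not clean. By Proposition 4(b), each clean stretch is, apart from its ends, a run of width $O(B)$. Hence $t=O(B^{\kappa+1})$.

For the converse, take a run of width at most $B$ with $\Omega(B^\kappa)$ phases, and trim it to whole periods. Every task ends within its own period, and the setup times are zero. So any allotment of one period can follow any allotment of the preceding one. Such a junction changes each balance by $O(1)$.

Fly the run $K$ times, rotating the drones cyclically among the players. The players' gains add up to zero, so the net change of every balance is $O(1)$. Repeat the whole procedure $B$ times. The shortfall stays $O(B)$ for $\Omega(B^{\kappa+1})$ periods. ∎

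## 7. Instances with every shortfall index

**Theorem 3.** For every $K\ge2$ and every $\delta\in\{1,\dots,K,\infty\}$, there is an instance with zero setup times, optimal fleet size $K$, and shortfall index $\delta$. It has $O(K^2)$ tasks.

**Proof.** Three cases need no gadget.

- For $\delta=\infty$, take $K$ simultaneous tasks and equal benefits.
- For $\delta=1$, take $K$ tasks with $a_i=(i-1)p/K$, $d_i=p-p/(2K)$ and $e_{ij}=j$. Then $k_{ij}=1$ for $i\le j$, and $k_{ij}=2$ otherwise. The identity is the only minimum-fleet assignment and the only optimal one. The components of $D$ are single tasks with different rates, so Theorem 2(ii) gives $\delta=1$.
- For $K=\delta=2$, take two simultaneous tasks with $e_{11}=4$, $e_{22}=2$ and $e_{12}=e_{21}=1$. Here $D$ is connected, and Theorem 2(ii) and the Corollary apply.

Now let $K\ge3$ and $2\le\delta\le K$, and put $\kappa=\delta-1$. Take one even selector, one odd selector and $K-2$ hosts. Both selectors have the options $1,\dots,\kappa$.

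Choose a spanning tree of the complete bipartite graph between selectors and hosts. The payment vectors $\mathbf 1_h-\mathbf 1_S$ on its $K-1$ edges are linearly independent. Let $g_1,\dots,g_\kappa$ be $\kappa$ of them.

In each phase, let $q$ be the option picked in the previous phase and $q'$ the new one. We call the phase a *step from $q$ to $q'$*. With one rule for each parity and each pair $(q,q')$, make the vector of gains equal to

$$\begin{cases}-g_{q'}&\text{if }q'<q\text{ or }q=q'=\kappa,\\ \ \ g_{q+1}&\text{otherwise}.\end{cases}$$

There are $2\kappa^2$ rules. Write the accumulated gains as $\sum_j y_jg_j$. Each step changes one counter $y_j$ by one. By linear independence, the width is within constant factors of the largest value of $\max_j|y_j|$ reached.

*Runs are not too long.* Suppose that all $|y_j|$ stay at most $B$. Let $N_j$ be the number of steps that change $y_j$. Since $y_1$ never increases, $N_1\le B$.

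For $j<\kappa$, the counter $y_{j+1}$ increases exactly in the steps from $j$. A maximal consecutive group of these steps has length at most $2B$. Every group except possibly the first is preceded by a step from some $q\ne j$ to $j$. That step changes $y_j$ if $q>j$, and $y_{q+1}$ if $q<j$.

Thus $y_{j+1}$ increases at most $2B(1+N_1+\dots+N_j)$ times. Its decreases outnumber its increases by at most $B$. By induction $N_j=O(B^j)$, so the run has $O(B^\kappa)$ steps.

*Long runs exist.* Let $U_\kappa$ consist of $B$ steps from $\kappa$ to $\kappa$. For $j<\kappa$, let $U_j$ consist of $B$ repetitions of the following sequence:

1. perform $U_{j+1}$;
2. step from $\kappa$ to $j$;
3. make $B-1$ steps from $j$ to $j$;
4. step from $j$ to $\kappa$.

By downward induction, $U_j$ has net gain $-Bg_j$, keeps every counter in $[-B,0]$, and has at least $B^{\kappa-j+1}$ steps. In particular, $U_1$ has at least $B^\kappa$ steps.

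Proposition 5 now gives the index $\kappa+1$. ∎

## 8. Complexity of exact sharing

**Theorem 4.** Given an instance and an optimal assignment, it is PSPACE-complete to decide whether an exactly fair plan exists, or equivalently whether $R(t)$ is bounded. The problem remains PSPACE-hard for instances with zero setup times, positive integer benefits at most $3n+1$, and $\delta\in\{2,\infty\}$.

Moreover, there is an infinite family of such instances that have exactly fair plans, all of which have eventual period $2^{\Omega(n)}$.

### 8.1 Hardness

An instance of *periodic 3-satisfiability* is a set of clauses, each with at most three literals, over variables $X_i$ and $X'_i$. Copy $\tau$ of a clause is obtained by substituting $X_i(\tau)$ for $X_i$ and $X_i(\tau+1)$ for $X'_i$. Deciding whether all copies, $\tau\in\mathbb Z$, are simultaneously satisfiable is PSPACE-complete (Orlin [13]; see also [14]).

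Take one host. For each clause, take an even and an odd selector whose options are the literals of the clause. A pick made in phase $\tau$ designates a literal in copy $\tau$ of that clause.

Two complementary picks are made by different selectors, in the same phase or in consecutive phases. They are therefore held simultaneously. Whether two held options are complementary depends only on the selectors, the options and the parity of the phase. Introduce a rule with $\lambda=1$ for each such *conflict*. The host's gain never decreases, and it increases exactly in the phases that contain a conflict.

If the formula is satisfiable, there is an infinite run without conflicts. By Proposition 4(a), the shortfall is bounded.

If it is not satisfiable, compactness gives an $L$ such that any $L$ consecutive copies are unsatisfiable. Then any $L$ consecutive phases of a run contain a conflict. The longest run of width at most $B$ has $\Theta(B)$ phases, so $\delta=2$ by Proposition 5.

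In this construction $M\le3$, so the benefits are at most $3n+1$.

### 8.2 Membership in PSPACE

We must decide whether a nonempty closed walk of weight zero is reachable in the state graph. Let $V$ bound the number of states, and let $U$ bound the absolute values of the scaled weights. Since $K\le3n$, both $\log V$ and $\log U$ are polynomial in the input size. We shorten such a walk by the method of Rackoff [15].

Cut the walk after its first arc and at the first visit to each state. Remove simple cycles from the pieces following the first arc until each is a simple path. What remains is a nonempty closed walk $\Omega$ with at most $(V+1)^2$ arcs that visits all the original states.

The vector $-w(\Omega)$ is a nonnegative integer combination of the weights of the removed cycles. There are at most $(2VU+1)^K$ distinct such weights.

We use the following bound of Papadimitriou [16]. If an integer system $Ax=b$ has $K$ rows, $N$ columns and entries of absolute value at most $a$, and has a nonnegative integer solution, then it has one with all entries at most $N(Ka)^{2K+1}$.

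Splicing the corresponding cycles into $\Omega$ gives a closed walk of weight zero and of singly exponential length. This walk, and a path leading to it, can be guessed one step at a time. It suffices to store two states, a step counter and the accumulated weight. Savitch's theorem gives membership in PSPACE.

### 8.3 Exponential periods

Apply Section 8.1 to the formula

$$Y_1=1,\qquad X'_i=X_i\oplus Y_i,\qquad Y_{i+1}=X_i\wedge Y_i\qquad(1\le i\le N).$$

It states that an $N$-bit counter increases by one, modulo $2^N$, in each phase. It has $O(N)$ clauses, and each variable occurs a bounded number of times. Hence there are $O(N)$ rules and $n=O(N)$ tasks. The formula is satisfiable, so exactly fair plans exist.

Let such a plan have eventual period $T$. By Proposition 1, all sufficiently late periods are clean, so the plan eventually flies a run. The host's gain is bounded, so this run is eventually free of conflicts. Its picks repeat every $2T$ phases.

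Set a variable to true exactly when its positive literal is picked. This satisfies all late copies of the clauses and has eventual period $2T$. Therefore $2^N$ divides $2T$. This completes the proof of Theorem 4. ∎

**Remark 2.** In these instances all drones are idle at the end of each period. Rotating them there balances the tasks with period $K$, as observed in [4]. The exponential period is forced by the requirement that the optimal benefit be preserved as well.

## 9. Conclusion

We have determined all possible orders of growth of the shortfall of the worst-off drone in a fleet of optimal size. With $K\ge2$ drones, the shortfall is bounded or has order $t^{1/\delta}$ with $1\le\delta\le K$, and each case occurs. Under the triangle inequality, deciding whether every drone can earn the optimal average in the limit takes $O(n^3)$ time, as does computing the average itself. Deciding whether a periodic plan can give it to every drone exactly is PSPACE-complete.

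Two questions remain. We have no polynomial test for linear shortfall when $K=K_{\min}$, the triangle inequality fails, and $K$ is part of the input. Also, our constructions use freely chosen connection benefits. It would be interesting to know which indices occur when the benefit is a task reward minus the Euclidean length of the empty flight in the plane.
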